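\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[noadjust]{cite}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\DeclarePairedDelimiter\set{\{}{\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{construction}{Construction}
\renewcommand{\theconstruction}{\Alph{construction}}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bp}{\boldsymbol{p}}
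\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\der}{\Longrightarrow}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\suf}{suf}

\begin{document}

\title{A Sharp Threshold for Codes that Correct Tandem Duplications of Varying Length for Long-Window Nanopore Sequencing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a nanopore channel that outputs the composition of every length-$\ell$ window of a $q$-ary sequence of length $n$. Backtracking adds to this output any number of tandem duplications, possibly nested, whose lengths vary freely up to a bound $K$, which may be infinite. We find the limit of the optimal code rate when $q$ is fixed and $\ell$, $K$ and $n/\ell$ tend to infinity, outside a narrow transition range. Let $Q=\binom{\ell+q-1}{q-1}$ and $L=\min\set{n,K}$. For $q\geq 3$, the optimal rate tends to a constant $\gamma_q$ if $\log_2 L\leq Q-\omega(\ell)$, and to $0$ if $\log_2 L\geq Q+\omega(1)$. The constant $\gamma_q$ is computable, lies in $[\frac12,1)$, and exceeds $0.789$ for the DNA alphabet. Below the threshold, every fixed rate smaller than $\gamma_q$ is attained with polynomial-time encoding and decoding. For $q=2$, the optimal rate tends to $0$ on both sides of the threshold.
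\end{abstract}

\begin{IEEEkeywords}
Nanopore sequencing, tandem duplication, zero-error capacity, free band
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{ata} stored in DNA has to be read back by a sequencer, and nanopore sequencers are a natural choice because they are small and can handle very long strands. Such a device pulls a strand through a pore and measures a signal that depends on the $\ell$ bases currently inside. The motion of the strand is not under precise control. It may pause, or slip back and pass the same bases again~\cite{Laszlo}, and the reader is told neither when this happens nor how far the strand has slipped.

Channel models for this process were proposed in~\cite{Mao}. In the model of~\cite{Ban1}, each measurement is the composition of the current window, and the list of measurements is called the $\ell$-read vector. Substitutions in this vector were treated in~\cite{Ban1}, and a deletion in~\cite{Ban2}. Adversarial models that output the ordered window were recently studied in~\cite{XieChen,YeGe}. The work closest to ours is that of Yu, Ye and Schwartz~\cite{YYS}, who described backtracking as tandem duplication in the $\ell$-read vector. For an unbounded number of errors they found the optimal rate when $\ell$ divides the duplication length $k$, and gave bounds in other cases. Their method needs all the backtracks to have the same length $k$, known in advance.

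Duplications of varying length are harder, even for $\ell=1$. Codes for any number of duplications of length at most $K$ were introduced in~\cite{Jain}, where the case $K=2$ was solved. For $K=3$, confusability was characterized in~\cite{Chee} and the optimal rate was found in~\cite{Kov}. These results rest on the uniqueness of duplication roots, which fails for $K\geq 4$. Codes for $K\leq 9$ appear in~\cite{Zer}. Codes for every $K$ appear in~\cite{YuSch}, under the assumption that the duplications are disjoint. We know of no earlier result on the rate of codes for duplications of varying length in composition reads with $\ell\geq 2$.

In this paper we allow any number of duplications in the $\ell$-read vector, with any lengths up to $K$, and with no restriction on overlap or nesting. The case $K=\infty$ is included. For a fixed window this last case is hopeless: as we recall below, a theorem of Green and Rees~\cite{GreenRees} leads to a bound on the number of codewords that does not depend on the code length $n$. We ask how long the window must be for a positive rate, and what the best rate then is.

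Our main result, Theorem~\ref{th:main}, answers both questions when the alphabet size $q$ is fixed and $\ell$, $K$ and $n/\ell$ tend to infinity. Let $Q=\binom{\ell+q-1}{q-1}$ be the number of compositions of a full window, and let $L=\min\set{n,K}$. For $q\geq3$, the optimal rate tends to one and the same constant $\gamma_q$ whenever $\log_2 L\leq Q-\omega(\ell)$, and it tends to $0$ whenever $\log_2L\geq Q+\omega(1)$. Thus, in the limit, backtracks of length almost $2^Q$ cost no more than backtracks whose length grows arbitrarily slowly. For DNA and $K=\infty$, the critical window length is only $(1+o(1))(6\log_2 n)^{1/3}$. We express $\gamma_q$ as the growth rate of a counting problem on arrays, and prove that it is computable, that $\frac12\leq\gamma_q<1$, and that $\gamma_4>0.789$. The codes that approach $\gamma_q$ are encoded and decoded in polynomial time. The binary alphabet is an exception, for which the limit is always $0$. Table~\ref{tab:main} lists these results. We also give a simple code that works for each fixed $\ell$ and $q\geq3$. For $q=4$ and $\ell=9$ it has rate above $0.28$ at lengths up to $6\cdot10^{17}$, and corrects duplications of all lengths.

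Section~\ref{sec:prelim} sets up the model and defines $\gamma_q$. Section~\ref{sec:conf} describes which sequences are confusable, and presents the simple code. The upper bounds are proved in Section~\ref{sec:upper}, and the matching construction, which is the main part of the work, is given in Section~\ref{sec:lower}. Section~\ref{sec:gamma} estimates $\gamma_q$ and combines the results. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

We write $[i,j]\eqdef\set{i,\dots,j}$. Sequences are set in bold, and juxtaposition denotes concatenation. A \emph{factor} of a sequence is a block of consecutive entries. For $i\geq1$, let $\nu(i)$ be the exponent of the largest power of $2$ dividing $i$. The alphabet size $q\geq2$ is fixed throughout.

We use the channel notation of~\cite{YYS}. The \emph{composition} of $\by\in\Z_q^m$ is $c(\by)\eqdef\sum_{i}\sz_{y_i}$, where $\sz_0,\dots,\sz_{q-1}$ are formal variables. The \emph{$\ell$-read vector} of $\bx\in\Z_q^n$ is
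\[
\cR_\ell(\bx)\eqdef(R_1,\dots,R_{n+\ell-1}),\qquad R_i\eqdef c(x_{i-\ell+1},\dots,x_i),
\]
where symbols with an index outside $[1,n]$ are omitted. We assume $n\geq\ell$. The reads $R_\ell,\dots,R_n$ are called \emph{full}. The other reads have coefficient sum less than $\ell$, so they never equal a full read.

A \emph{tandem duplication} of length $k$ replaces a factor $\bv$ of length $k$ by $\bv\bv$. For $K\in\N\cup\set{\infty}$, we write $\bu\der_K\bz$ if $\bz$ arises from $\bu$ by finitely many successive tandem duplications, each of length at most $K$. We say $\bu$ and $\bv$ are \emph{$K$-confusable} if $\bu\der_K\bz$ and $\bv\der_K\bz$ for some $\bz$. If $\bu,\bv$ are $K$-confusable and so are $\bu',\bv'$, then so are $\bu\bu'$ and $\bv\bv'$.

\begin{definition}
An \emph{$(n,\ell,K)$ code} is a set $\cC\subseteq\Z_q^n$ in which no two distinct codewords have $K$-confusable $\ell$-read vectors. Its rate is $\frac1n\log_q\abs{\cC}$. The largest rate of such a code is denoted by $R^*(n,\ell,K)$. We put
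\[
Q\eqdef\binom{\ell+q-1}{q-1},\qquad L\eqdef\min\set{n,K}.
\]
\end{definition}

Let $\sim$ be the equivalence relation generated by tandem duplications of all lengths. Hence $\bu\sim\bv$ if one can pass from $\bu$ to $\bv$ by performing and undoing duplications. This relation is compatible with concatenation and reversal, and its classes of non-empty sequences form the semigroup known as the \emph{free band}. The class of $\bu$ is denoted by $[\bu]$.

\begin{example}
The sequences $abc$ and $abcbabc$ contain no square. Nevertheless they are $4$-confusable, since $abc\der_2 abcbc\der_4 abcbabcbc$ and $abcbabc\der_2 abcbabcbc$. Decoding by removing squares therefore fails once lengths are mixed.
\end{example}

We shall view the full reads as a lattice walk. Identify the full read $\sum_a c_a\sz_a$ with the point $(c_1,\dots,c_{q-1})$ of
\[
V\eqdef\set*{c\in\Z_{\geq0}^{q-1}~:~\norm{c}_1\leq\ell},\qquad \abs{V}=Q.
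\]
Let $e_1,\dots,e_{q-1}$ be the unit vectors, let $e_0\eqdef0$, and let $\one$ be the all-ones vector. A \emph{step} is a vector $e_b-e_a$ with $a,b\in\Z_q$. In particular, $0$ and $\pm e_i$ are steps. A \emph{walk} is a sequence of points of $\Z^{q-1}$ whose consecutive differences are steps. We regard it as a sequence whose letters are points.

Let $X$ be an $(h+1)\times w$ array over $\Z_q$, with rows $X_0,\dots,X_h$. For $r\in[1,h]$, the $r$-th \emph{sweep} of $X$ is the walk
\[
\bo_r(X)\eqdef(S_0,\dots,S_w),\qquad S_j\eqdef\sum_{i=1}^j\left(e_{X_{r,i}}-e_{X_{r-1,i}}\right).
\]
The reason for this definition is the following. Write $\bx$ in rows of length $\ell$. While the window moves from row $r-1$ to row $r$, the reads form the $r$-th sweep, translated by the composition of row $r-1$.

\begin{definition}
\label{def:gamma}
The \emph{profile} of $X$ is $([\bo_1(X)],\dots,[\bo_h(X)])$. Let $A(h,w)$ be the number of distinct profiles of $(h+1)\times w$ arrays, and define
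\[
\gamma(h,w)\eqdef\frac{\log_qA(h,w)}{hw},\qquad \gamma_q\eqdef\inf_{h,w\geq1}\gamma(h,w).
\]
\end{definition}

Since $A(h,w)\leq q^{(h+1)w}$, we always have $\gamma(h,w)\leq2$.

\section{Characterizing Confusable Sequences}
\label{sec:conf}

For a set of letters $F$, let $\pre_F(\bu)$ and $\suf_F(\bu)$ be the longest prefix and the longest suffix of $\bu$ that contain no letter of $F$. We omit the braces when $F$ is a singleton. Our decoders are built from the following invariants.

\begin{lemma}
\label{lem:inv}
Assume $\bu\sim\bv$. Then:
\begin{enumerate}
\item $\bu$ and $\bv$ contain the same letters, with the same order of first occurrences and the same order of last occurrences. In particular, they end in the same letter.
\item Their images under any map that renames or deletes letters are equivalent.
\item $\pre_F(\bu)\sim\pre_F(\bv)$ and $\suf_F(\bu)\sim\suf_F(\bv)$ for every $F$.
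\end{enumerate}
\end{lemma}

\begin{IEEEproof}
It suffices to take $\bu=\ba\bd\bb$ and $\bv=\ba\bd\bd\bb$. The first two claims are then clear. If $\ba\bd$ contains a letter of $F$, the two prefixes are equal. Otherwise they are $\ba\bd\pre_F(\bb)$ and $\ba\bd\bd\pre_F(\bb)$. Suffixes are symmetric.
\end{IEEEproof}

For a non-empty $\bu$, let $\alpha(\bu)$ be the letter whose first occurrence is latest, and let $\beta(\bu)$ be the letter whose last occurrence is earliest. Parts 1 and 3 of the next lemma are due to Green and Rees~\cite{GreenRees} (see also~\cite[Ch.~2]{Lothaire}). To obtain part 2, we rearrange their argument so that it never undoes a duplication and never uses a long one.

\begin{lemma}
\label{lem:gr}
The following hold.
\begin{enumerate}
\item Non-empty $\bu,\bv$ satisfy $\bu\sim\bv$ if and only if they have the same letters $\alpha$ and $\beta$, $\pre_\alpha(\bu)\sim\pre_\alpha(\bv)$, and $\suf_\beta(\bu)\sim\suf_\beta(\bv)$.
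\item If $\bu\sim\bv$ and $\abs{\bu},\abs{\bv}\leq N$, then $\bu$ and $\bv$ are $3N$-confusable.
\item Over an alphabet of $m$ letters there are at most $8^{2^m}$ classes.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We first note that if every letter of $\by$ occurs in $\bx$, then there are $\bt,\bt'$ such that
\begin{equation}
\label{eq:append}
\bx\der_{\abs{\bx}+\abs{\by}}\bx\by\bt\qquad\text{and}\qquad\bx\der_{\abs{\bx}+\abs{\by}}\bt'\by\bx.
\end{equation}
Indeed, assume a sequence with prefix $\bx\by'$ has been reached, and $a$ is the next letter of $\by$. Write $\bx\by'=\bx_1a\bx_2$ and duplicate $a\bx_2$. The result has the prefix $\bx\by'a$. The second statement is symmetric.

The conditions in part 1 are necessary by Lemma~\ref{lem:inv}. Assume that they hold, and that $\abs{\bu},\abs{\bv}\leq N$. Put $\bp=\pre_\alpha(\bu)\alpha$ and $\bs=\beta\suf_\beta(\bu)$, and define $\bp',\bs'$ from $\bv$ in the same way. Each of these four sequences contains all the letters of $\bu$ and $\bv$. Write $\bu\bu=\bp\bd\bs$ and $\bv\bv=\bp'\bd'\bs'$. By~\eqref{eq:append}, there are $\bt,\bt'$ with
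\[
\text{(a)}\quad\bp\der_{3N}\bp\bd'\bs'\bt,\qquad\qquad\text{(b)}\quad\bs'\der_{3N}\bt'\bp\bd\bs'.
\]
Starting from $\bu\bu$, apply (a), duplicate $\bp\bd'\bs'$, and apply (b) to the first $\bs'$. Starting from $\bv\bv$, apply (b), duplicate $\bp\bd\bs'$, and apply (a) to the last $\bp$. This gives
\begin{align*}
\bp\bd\bs&\der\bp\bd'\bs'\,\bt\bd\bs\der\bp\bd'\bs'\,\bp\bd'\bs'\,\bt\bd\bs\der\bp\,\bz\,\bs,\\
\bp'\bd'\bs'&\der\bp'\bd'\bt'\,\bp\bd\bs'\der\bp'\bd'\bt'\,\bp\bd\bs'\,\bp\bd\bs'\der\bp'\,\bz\,\bs',
\end{align*}
with the same $\bz=\bd'\bt'\,\bp\bd\bs'\,\bp\bd'\bs'\,\bt\bd$, and all duplications have length at most $3N$. Since $\bp\sim\bp'$ and $\bs\sim\bs'$, part 1 follows.

Part 2 follows by induction on the number of distinct letters. The sequences $\pre_\alpha(\bu)$ and $\pre_\alpha(\bv)$ have fewer distinct letters and length at most $N$, so $\bp,\bp'$ are $3N$-confusable. The same holds for $\bs,\bs'$, and hence for $\bp\bz\bs$ and $\bp'\bz\bs'$.

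Finally, let $f_j$ count the classes that use exactly a given set of $j$ letters. Then $f_0=1$ and, by part 1, $f_j\leq j^2f_{j-1}^2$. Thus $2^{-j}\log_2f_j\leq\sum_{i\geq1}2^{1-i}(i-1)=2$. The number of classes is at most $2^m\cdot4^{2^m}\leq8^{2^m}$.
\end{IEEEproof}

The next lemma shows that $\sim$ also covers every motion of the strand that does not skip forward.

\begin{lemma}
\label{lem:noskip}
Let $p_1,\dots,p_m\in[a,b]$ satisfy $p_1=a$, $p_m=b$, and $p_{i+1}\leq p_i+1$ for all $i$. Then $(p_1,\dots,p_m)\sim(a,a+1,\dots,b)$.
\end{lemma}

\begin{IEEEproof}
We use induction on $b-a$, the case $a=b$ being trivial. No value is skipped on the way up, so both the first occurrences and the last occurrences come in increasing order. Hence $\alpha=b$ and $\beta=a$. The prefix before the first $b$ satisfies the hypothesis for $[a,b-1]$, and the suffix after the last $a$ satisfies it for $[a+1,b]$. Now apply part 1 of Lemma~\ref{lem:gr}.
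\end{IEEEproof}

To split a received sequence into many parts, we place markers in the pattern of the ruler sequence $\nu(1),\nu(2),\dots$, as in Zimin words~\cite{Zimin}.

\begin{lemma}
\label{lem:ruler}
Let $F_0,F_1,\dots$ be disjoint sets of letters, and let $\bu=\bu_0f_1\bu_1\dots f_N\bu_N$, where $f_i\in F_{\nu(i)}$ and no $\bu_i$ contains a letter of any $F_j$. Given $N$ and any $\bz\sim\bu$, one can find factors $\bz_i\sim\bu_i$ of $\bz$, for all $i\in[0,N]$, in $O(\log(N+2))$ passes over $\bz$.
\end{lemma}

\begin{IEEEproof}
Assume we hold $\bz'\sim\bu_if_{i+1}\dots f_j\bu_j$ with $i<j$. Exactly one $k\in[i+1,j]$ maximizes $\nu$. Let $F=F_{\nu(k)}$. By Lemma~\ref{lem:inv}, $\pre_F(\bz')\sim\bu_if_{i+1}\dots\bu_{k-1}$ and $\suf_F(\bz')\sim\bu_k\dots f_j\bu_j$. We recurse on these two disjoint factors. The maximum of $\nu$ drops in each round.
\end{IEEEproof}

This already gives a code for short windows, in which the data serves as its own markers.

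\begin{construction}
\label{con:simple}
Let $q\geq3$, and let $f_0,\dots,f_{J-1}$ be the $J=\binom{\ell+q-2}{q-2}$ compositions of the sequences in $[1,q-1]^\ell$. For $1\leq N<2^J$, the code consists of all the sequences
\[
0^\ell\,\by_1\,0^\ell\,\by_2\cdots0^\ell\,\by_N,\qquad\by_i\in[1,q-1]^\ell,\quad c(\by_i)=f_{\nu(i)}.
\]
\end{construction}

\begin{theorem}
\label{th:simple}
Construction~\ref{con:simple} is a $(2\ell N,\ell,\infty)$ code.
\end{theorem}

\begin{IEEEproof}
The only full windows without a $0$ are $\by_1,\dots,\by_N$. Thus Lemma~\ref{lem:ruler} applies to the read vector with $F_j=\set{f_j}$. The suffix of $\bu_{i-1}$ after the last $\ell\sz_0$ consists of the $\ell-1$ distinct reads $c(0^{\ell-j},y_{i,1},\dots,y_{i,j})$, $j\in[1,\ell-1]$. By Lemma~\ref{lem:inv}, we recover them by listing the letters of $\suf_{\ell\sz_0}(\bz_{i-1})$ in order of first occurrence. Together with $f_{\nu(i)}$ they determine $\by_i$.
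\end{IEEEproof}

\begin{example}
Take $q=4$ and $\ell=9$, so that $J=55$ and the length may be any multiple of $18$ below $18\cdot2^{55}$. Seven of the compositions belong to at least $1260$ sequences each, and we list these first. At least a fraction $\frac{127}{128}$ of the indices have $\nu(i)\leq6$, so the rate is at least $\frac{127}{128}\cdot\frac1{18}\log_41260>0.28$. By contrast, for $q=4$, $\ell=1$ and $K=\infty$, the recursion in the proof of Lemma~\ref{lem:gr} allows at most $332380$ codewords at any length.
\end{example}

\section{Bounding the Rate from Above}
\label{sec:upper}

We obtain two bounds by cutting the read vector into pieces and applying Lemma~\ref{lem:gr} to each piece. Long pieces give the first bound, and pieces of constant length give the second.

\begin{theorem}
\label{th:upper}
If $K\geq3$, then
\begin{equation}
\label{eq:up1}
R^*(n,\ell,K)\leq\frac{2\ell}{n}+\frac{18\cdot2^Q}{L}.
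\end{equation}
If $h,w\geq1$ and $K\geq3(w+1)$, then
\begin{equation}
\label{eq:up2}
R^*(n,\ell,K)\leq\gamma(h,w)+\frac{(h+2)\ell}{n}+\frac{w}{\ell}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
For~\eqref{eq:up1}, cut the full reads at fixed positions into pieces of length at most $\floor{K/3}$, using a single piece if $K=\infty$. Since $\floor{K/3}\geq K/5$, at most $1+5n/K\leq6n/L$ pieces are needed. Suppose two sequences agree in their first and last $\ell$ symbols, and in the class of every piece. By part 2 of Lemma~\ref{lem:gr}, their read vectors are $K$-confusable. By part 3, a code therefore has at most $q^{2\ell}\cdot8^{2^Q\cdot6n/L}$ codewords.

For~\eqref{eq:up2}, write $\bx$ in rows $X_0,X_1,\dots$ of length $\ell$. Let $m=\floor{(n-\ell)/(h\ell)}$ and $p=\floor{\ell/w}$. Record the following data:
\begin{itemize}
\item the row $X_0$, and the suffix of $\bx$ that begins with the row $X_{mh}$;
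\item the last $\ell-pw$ entries of each of the rows $X_0,\dots,X_{mh}$;
\item for $i\in[1,m]$ and $t\in[1,p]$, the profile of the sub-array with rows $[(i-1)h,ih]$ and columns $[(t-1)w+1,tw]$.
\end{itemize}
There are at most $q^{(h+2)\ell+wn/\ell}A(h,w)^{n/(hw)}$ possible records.

Suppose two sequences have the same record. Each sweep of a recorded sub-array appears in the read vector as a translated piece of length $w+1$. Its class determines its last point, and hence its displacement. By induction along the read vector, corresponding pieces begin at the same point, end at the same point, and are equivalent, and all reads outside the pieces agree. Where two consecutive pieces share an endpoint, duplicate that read in both vectors. The pieces are now disjoint, so Lemma~\ref{lem:gr} shows that the two read vectors are $3(w+1)$-confusable. Thus distinct codewords have distinct records.
\end{IEEEproof}

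\section{Correcting Duplications of Varying Length}
\label{sec:lower}

In this section $q\geq3$, and we show that both bounds of Theorem~\ref{th:upper} are essentially tight. The plan is to store the data in small arrays with distinct profiles, placed side by side. The decoder must then isolate each of their sweeps. This is the main difficulty, because the sweeps may overlap in $V$ in any manner, and $[\ba\bo\bb]$ need not determine $[\bo]$ even when $\ba$ and $\bb$ are known.

We proceed in three stages. First, we stretch the sweeps slightly, so that a thin connected network of points carries no data. Second, we use this network to visit markers around the sweeps, which yields blocks whose reads occupy only $O(\ell)$ points. Third, we use almost all the remaining points of $V$ as markers between blocks.

Fix integers $h,w\geq1$ and $B\geq2$, and let $P\eqdef B+2$. A point of $\Z^{q-1}$ is called
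\begin{itemize}
\item \emph{inner}, if none of its coordinates is $1$ or $2$ modulo $P$;
\item a \emph{corridor point}, if some coordinate is $2$ modulo $P$;
\item a \emph{beacon}, if all its coordinates are $1$ modulo $P$.
\end{itemize}
No point is of two of these kinds. The inner points are partitioned into the \emph{cells} $Pu+[3,P]^{q-1}$, $u\in\Z^{q-1}$. The map $\varphi(t)\eqdef t+2\ceil{t/B}$, applied to each coordinate, is a bijection from $\Z^{q-1}$ onto the inner points.

Let $\bo=(S_0,\dots,S_w)$ be a walk with $S_0=0$. For an offset $\theta\in[0,B-1]$, put $S_j'=S_j+\theta\one$ and $g_j=\ceil{S'_j/B}-\ceil{S'_{j-1}/B}$. We call $j$ a \emph{crossing} if $g_j\neq0$. A step changes at most two coordinates, and each changed coordinate causes a crossing for exactly one offset. By averaging, as in the shifting technique of~\cite{HocMaa}, some offset has at most $2w/B$ crossings. We use the least such $\theta$. The \emph{stretch} $\bo^*$ is obtained from $(\varphi(S_0'),\dots,\varphi(S_w'))$ by inserting, for every crossing $j$, the two points
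\[
\varphi(S_j')-2g_j,\qquad\varphi(S_j')-g_j
\]
just before $\varphi(S_j')$.

\begin{lemma}
\label{lem:stretch}
The stretch $\bo^*$ is a walk, whose steps are those of $\bo$ with at most $4w/B$ steps inserted. The inserted points are neither inner points nor beacons, and each inserted pair contains a corridor point.
\end{lemma}

\begin{IEEEproof}
The vector $g_j$ arises from $S_j-S_{j-1}$ by setting some coordinates to zero, so it is a step. Also $\varphi(S_j')-\varphi(S'_{j-1})=S_j-S_{j-1}+2g_j$. Thus $\bo^*$ takes the $j$-th step of $\bo$ and, if $j$ is a crossing, two further steps $g_j$.

In a coordinate where $g_j$ is $+1$, the inserted points have residues $1,2$, in this order. Where $g_j$ is $-1$, they have residues $2,1$. So neither point is inner, and at least one is a corridor point. If $g_j$ has a zero coordinate, then neither point has residue $1$ there. If it has none, then since $q-1\geq2$ it has both a $+1$ and a $-1$, and both points are corridor points. In either case neither is a beacon.
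\end{IEEEproof}

If $i$ and $j$ are the first and last crossings, we split $\bo$ into its \emph{head} $(S_0,\dots,S_{i-1})$, its \emph{middle} $(S_i,\dots,S_{j-1})$, and its \emph{tail} $(S_j,\dots,S_w)$. The first and last visits of $\bo^*$ to corridor points are its two \emph{ports}, which may coincide. The inner points between the ports are exactly the image of the middle under $S\mapsto\varphi(S+\theta\one)$. If there is no crossing, the head is all of $\bo$, the middle and tail are empty, and there are no ports.

The \emph{type} of $\bo$ consists of $\theta$, $S_w$, the class of the head, and the class of the tail. Given $\theta$ and $S_w$, the head and the tail are each confined to a known set of $B^{q-1}$ points. Hence, however long they are, Lemma~\ref{lem:gr} bounds the number of types by
\[
\tau\eqdef B(2w+1)^{q-1}\cdot64^{2^{B^{q-1}}}.
\]
Choose one $(h+1)\times w$ array for each profile. Group these arrays by the composition of the top row and the types of the $h$ sweeps, and let $\cT$ be a largest group. We call its members \emph{tiles}. Then
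\begin{equation}
\label{eq:tiles}
\abs{\cT}\geq A(h,w)/\tau^{h+1},
\end{equation}
and a tile is determined by the classes of the middles of its sweeps.

We next color some of the beacons. For $i\geq0$, the beacon $\one+Pu$ gets color $2i$ if $(u_1,u_2)\equiv(2^i,0)$, and color $2i+1$ if $(u_1,u_2)\equiv(0,2^i)$, both modulo $2^{i+1}$. No beacon gets two colors.

\begin{lemma}
\label{lem:detour}
For every corridor point $x$ and every $j\geq0$, there is a closed walk from $x$ with at most $2qP\,2^{j/2}$ steps that visits a beacon of color $j$ once, and otherwise visits only corridor points.
\end{lemma}

\begin{IEEEproof}
The beacons of color $j$ contain a coset of $2^{\floor{j/2}+1}P\Z^{q-1}$, so one of them, $f$, has $\norm{x-f}_\infty\leq2^{j/2}P$. Let $x_i\equiv2\pmod P$, and pick a coordinate $i'\neq i$. Using unit steps, move coordinate $i'$ to $f_{i'}+1$, then move all other coordinates to those of $f$, and then step to $f$. Before $f$ is reached, coordinate $i$ or $i'$ always has residue $2$. Return along the same route. The total length is at most $2((q-1)2^{j/2}P+2)\leq2qP\,2^{j/2}$.
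\end{IEEEproof}

We fix one such walk for each $x$ and $j$, and call it the \emph{detour} of color $j$ from $x$. Define
\[
I\eqdef\ceil*{h\left(\frac{4w}{B}+15qP\right)},\qquad p\eqdef\floor*{\frac{\ell-qP}{w+qI}},
\]
and assume $\ell$ is large enough that $p\geq1$. Let $t_a$ be the number of occurrences of $a$ in the top row of a tile. Let $v$ be the point with coordinates $v_a=P\ceil{p(t_a+I)/P}$, $a\in[1,q-1]$. It is an inner point.

\begin{construction}
\label{con:block}
Place any $p$ tiles side by side. The $h$ sweeps of the resulting array, taken one after the other, form a list of steps made of $hp$ \emph{pieces}, each of which is a sweep of a tile. Insert steps into this list to obtain the following walk, which starts at $v$.
\begin{enumerate}
\item Replace each piece by its stretch.
\item Before each piece insert a \emph{link}: a shortest path of unit steps, inside the current cell, to the point that is congruent modulo $P$ to the first point of the stretch. Each stretch is thus traversed after a translation by a vector of $P\Z^{q-1}$.
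\item Number all the ports $1,2,\dots$ in order of time, counting two for each piece that has ports. At port $i$ insert the detour of color $\nu(i)$.
\end{enumerate}
For each step $e_b-e_a$ inserted into sweep $r$, insert at the corresponding place of the array a column with $a$ in rows $0,\dots,r-1$ and $b$ in rows $r,\dots,h$. Finally, append constant columns so that the width is $\ell$ and the top row has composition $v$. The resulting $(h+1)\times\ell$ array is called a \emph{block}.
\end{construction}

\begin{lemma}
\label{lem:block}
Construction~\ref{con:block} is well defined. Let $\bO$ be the sequence of full reads of a block written row by row, and let $C_1\eqdef(6w+2qB+1)^{q-1}$. Then:
\begin{enumerate}
\item There are an inner point $v'$ and a set $T\subseteq V$ with $\abs{T}\leq C_1\ell$, both independent of the chosen tiles, such that $\bO$ runs from $v$ to $v'$ inside $T$.
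\item If $\ba,\bb$ are sequences over $V$ without beacons, then the $p$ tiles can be recovered from any $\bz\sim\ba\bO\bb$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
A link has at most $qB$ steps. There are at most $2hp$ ports, and at most $2hp/2^j$ of them have $\nu(i)=j$. Hence the bounds of Lemma~\ref{lem:detour}, summed over the ports, total at most
\begin{equation}
\label{eq:detours}
\sum_{j\geq0}\frac{2hp}{2^j}\cdot2qP\,2^{j/2}\leq14qPhp.
\end{equation}
So at most $hp(4w/B+qB+14qP)\leq pI$ columns are inserted. Before the constant columns are appended, the top row therefore contains each letter $a$ at most $p(t_a+I)$ times. For $a\neq0$ this is at most $v_a$. For $a=0$, the required number of occurrences is
\[
\ell-\norm{v}_1\geq\ell-p(w-t_0)-(q-1)(pI+P)\geq p(t_0+I).
\]
Thus the constant columns can be chosen as required.

An inserted column contributes its step to one sweep and the zero step to all others. A constant column contributes only zero steps. Hence $\bO$ is the walk described in the construction with some points repeated, and it is equivalent to that walk.

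All tiles have the same sweep types. Therefore the first and last points of each stretch do not depend on the tiles, and neither does the presence of ports. Since detours are closed, the links, the translations and the final point $v'$ do not depend on the tiles either, and $v'$ is inner. A link and the stretch that follows it have at most $qB+3w$ steps. They stay in a fixed cube of $C_1$ points, centered at the start of the link. Let $T$ consist of the points of $V$ that lie in one of these $hp$ cubes, or on a detour of color $\nu(i)$ from a corridor point in the cube of port $i$, for some $i$. By~\eqref{eq:detours}, $\abs{T}\leq C_1(hp+14qPhp)\leq C_1pI\leq C_1\ell$.

For the second claim, links and stretches contain no beacons. So the only beacons in the walk are the tips of the detours, and their colors are $\nu(1),\nu(2),\dots$. Apply Lemma~\ref{lem:ruler}, with $F_j$ the set of beacons of color $j$. For the $i$-th piece that has ports, it gives a sequence equivalent to the factor between beacons $2i-1$ and $2i$. That factor consists of half a detour, the part of the translated stretch between its ports, and another half of a detour. Delete all points that are not inner, and undo the known translation, the map $\varphi$, and the offset. This turns the factor into the middle of the piece. By Lemma~\ref{lem:inv}, the same operations applied to our sequence reveal the class of the middle. Pieces without ports have an empty middle. These classes determine the tiles.
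\end{IEEEproof}

It remains to join many blocks. We let the window return to $0^\ell$ between blocks, and travel from there to a marker along a path that avoids beacons.

Let $\by\in\Z_q^\ell$ have composition $m\in V$. Put $\by^{(0)}=0^\ell$ and $\by^{(q)}=\by$. For $i\in[1,q-1]$, obtain $\by^{(i)}$ from $\by$ by replacing with $0$ all letters larger than $i$, and also the leftmost $1$ if the number of $1$'s is $1$ modulo $P$. Define the sequences of $q$ rows
\[
\by^{\uparrow}\eqdef\by^{(1)}\by^{(2)}\cdots\by^{(q)},\qquad\by^{\downarrow}\eqdef\by^{(q-1)}\cdots\by^{(1)}\by^{(0)}.
\]
Up to repetitions, the full reads of $0^\ell\by^\uparrow$ follow a path $\Gamma(m)$ from $0$ to $m$ that depends only on $m$. It raises coordinates $1,2,\dots,q-1$ in turn, and then possibly raises coordinate $1$ once more. The full reads of $\by\by^\downarrow$ follow the same path backward. Call $V_i\eqdef\set{c\in V:\norm{c}_1=i}$ the $i$-th \emph{layer}. We need two properties:
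\begin{itemize}
\item[(P1)] $\Gamma(m)$ has exactly one point in each of the layers $0,\dots,\norm{m}_1$, and no other points.
\item[(P2)] No point of $\Gamma(m)$ is a beacon, except possibly $m$.
\end{itemize}
The first holds since every move raises one coordinate by $1$. For the second, coordinate $2$ is zero during the first phase, and after that phase coordinate $1$ is not $1$ modulo $P$ until the optional last move.

Let $T'\eqdef T\cup\Gamma(v)\cup\Gamma(v')$ and $n_i\eqdef\abs{V_i\setminus T'}$. Let $\lambda_1\geq\dots\geq\lambda_D$ be the list in which each $i\in[1,\ell]$ appears $\max\set{n_i-4,0}$ times. Since $0\in T'$, we have $D\geq Q-\abs{T'}-4\ell\geq Q-(C_1+8)\ell$. From now on we assume
\begin{equation}
\label{eq:below}
\log_2L\leq Q-(C_1+9)\ell,\qquad\text{which implies}\qquad L\leq2^{D-1}.
\end{equation}

\begin{construction}
\label{con:code}
Let $N=\floor{(n/\ell-2q-1)/(h+4q)}$, and assume $N\geq1$. We first choose markers $m_0,\dots,m_N\in V\setminus T'$.

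If $N\leq2^D$, then $[0,N]$ is the only \emph{frame}. Otherwise, cut $[0,N]$ into $\ceil{N/2^D}$ frames $[i,j]$ with $2^{D-1}\leq j-i\leq2^D$, where consecutive frames share an endpoint. Fix two distinct \emph{separators} $\sigma_0,\sigma_1\in V_{\lambda_1}\setminus T'$, and use them alternately as the markers of the frame endpoints.

Each frame is an interval of depth $1$, and is subdivided recursively. Given an interval $[i,j]$ of depth $t$ with $j-i\geq2$, let $k=\floor{(i+j)/2}$. Choose $m_k\in V_{\lambda_t}\setminus T'$ that is not a separator, is not on $\Gamma(m_i)\cup\Gamma(m_j)$, and was not chosen for an ancestor of $[i,j]$. The intervals $[i,k]$ and $[k,j]$ have depth $t+1$.

Let $\by_i\in\Z_q^\ell$ be a fixed sequence of composition $m_i$, and let $E_i=\by_i^\uparrow\by_i^\downarrow$. The code consists of all the sequences
\[
0^\ell\,E_0\,G_1\,E_1\,G_2\cdots G_N\,E_N,
\]
padded with zeros to length $n$, where each $G_i$ has the form $X_0^\uparrow X_1X_2\cdots X_hX_h^\downarrow$ for an arbitrary block with rows $X_0,\dots,X_h$.
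\end{construction}

\begin{lemma}
\label{lem:code}
Under~\eqref{eq:below}, Construction~\ref{con:code} is a well-defined $(n,\ell,K)$ code of size $\abs{\cT}^{pN}$. If there is only one frame, then a codeword $\bx$ can be recovered from every $\bz\sim\cR_\ell(\bx)$.
\end{lemma}

\begin{IEEEproof}
Before padding, a codeword has $1+2q+N(h+4q)\leq n/\ell$ rows. An interval of depth $t$ has $j-i\leq2^{D-t+1}$, so only intervals of depth at most $D$ are subdivided. At depth $t$, the ancestors exclude at most $n_{\lambda_t}-5$ points of layer $\lambda_t$. The separators exclude at most two, and by (P1) so do the two paths. Hence $m_k$ exists.

The reads taken while the window enters $G_i$ lie in $T'$. Those taken while it enters $E_i$ run along $\Gamma(m_i)$ and back, and visit $m_i$ in a single run. For $i<j$, let $\bu_{i,j}$ be the factor of $\cR_\ell(\bx)$ strictly between these runs of $m_i$ and $m_j$. Let $\bz$ be the received sequence.

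\textbf{Step 1: Finding the frames.} All markers lie in layers at most $\lambda_1$. By (P1), the separators therefore occur in $\cR_\ell(\bx)$ only in the runs at the frame endpoints. If there is one frame, Lemma~\ref{lem:inv} gives $\suf_{m_0}(\pre_{m_N}(\bz))\sim\bu_{0,N}$.

Assume there are several frames. Then $n>2^D$, so~\eqref{eq:below} forces $K\leq2^{D-1}$. Call a factor a \emph{gap} if it contains no separator, is immediately preceded by one separator, and is immediately followed by the other. The gaps of $\cR_\ell(\bx)$ are the factors $\bu_{i,j}$ of the frames, and each has length at least $K$. Consider any sequence whose gaps all have length at least $K$, and duplicate a factor $\bd$ with $\abs{\bd}\leq K$. If $\bd$ contains no separator, the list of gaps changes at most by a duplication inside one gap. Otherwise $\bd=\bd'\sigma\bd''$ for a separator $\sigma$. The other separator is absent from $\bd$, since $\bd$ is too short to contain a gap. The duplication then replaces this $\sigma$ by $\sigma\bd''\bd'\sigma$, which does not change the list of gaps. By induction, the gaps of $\bz$ are equivalent, in order, to those of $\cR_\ell(\bx)$.

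\textbf{Step 2: Splitting a frame.} Assume we hold $\bz'\sim\bu_{i,j}$, where $[i,j]$ was subdivided at $k$. We claim that $m_k$ occurs in $\bu_{i,j}$ only in the run that belongs to $E_k$. By its choice, it is not in $T'$, $\Gamma(m_i)$ or $\Gamma(m_j)$. Any other index $k'$ with $i<k'<j$ was chosen for a descendant of $[i,j]$. Thus $m_{k'}\neq m_k$, and the layer of $m_{k'}$ is not above that of $m_k$. By (P1), $m_k\notin\Gamma(m_{k'})$, which proves the claim. Lemma~\ref{lem:inv} now gives $\pre_{m_k}(\bz')\sim\bu_{i,k}$ and $\suf_{m_k}(\bz')\sim\bu_{k,j}$.

\textbf{Step 3: Decoding the blocks.} Repeating Step 2, we obtain a sequence equivalent to $\bu_{i-1,i}$ for each $i\in[1,N]$. We have $\bu_{i-1,i}=\ba\bO\bb$, where $\bO$ is the sequence of reads of the $i$-th block. The letters of $\ba$ and $\bb$ lie in $\Gamma(m_{i-1})\setminus\set{m_{i-1}}$, $\Gamma(v)$, $\Gamma(v')$ and $\Gamma(m_i)\setminus\set{m_i}$. None of them is a beacon, by (P2) and because $v,v'$ are inner. Lemma~\ref{lem:block} recovers the $p$ tiles. In particular, distinct choices of the $pN$ tiles give distinct codewords.
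\end{IEEEproof}

\begin{theorem}
\label{th:lower}
For every $q\geq3$ and $\varepsilon>0$ there is a constant $C$ with the following property. If
\[
\ell\geq C,\qquad n\geq C\ell,\qquad\log_2L\leq Q-C\ell,
\]
then there is an $(n,\ell,K)$ code of rate at least $\gamma_q-\varepsilon$. For fixed $q$ and $\varepsilon$, the code is constructed and encoded in time polynomial in $n$, and a received sequence $\bz$ is decoded in time polynomial in $n+\abs{\bz}$.
\end{theorem}

\begin{IEEEproof}
The rate of Construction~\ref{con:code} is $\frac{pN}{n}\log_q\abs{\cT}$. Fix $h,w,B$, and let $\ell$ and $n/\ell$ tend to infinity. By~\eqref{eq:tiles} and $\gamma(h,w)\leq2$, the rate tends to
\begin{equation}
\label{eq:rate}
\frac{\log_q\abs{\cT}}{(h+4q)(w+qI)}\geq\gamma(h,w)-\eta,\qquad\text{where}\qquad\eta\eqdef\frac{8q}{h}+\frac{2qI}{w}+\frac{\log_q\tau}{w}.
\end{equation}
As $w\to\infty$ with $h$ and $B$ fixed, $\eta$ tends to $8q/h+8qh/B$. Choosing first $h$, then $B$, and then $w$ large, we get $\eta\leq\varepsilon/2$. Since $\gamma(h,w)\geq\gamma_q$, any sufficiently large $C\geq C_1+9$ has the required property.

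The set $\cT$ has constant size, and $\abs{V}\leq(n+1)^{q-1}$. So $T'$, the markers, and the block for any given tiles are found in polynomial time. The decoder of Lemma~\ref{lem:code} makes $O(\log n)$ passes to cut $\bz$ into factors. It then has to find the class of each middle. The middles use an alphabet of constant size, over which there are finitely many classes, so a fixed finite automaton does this.
\end{IEEEproof}

\begin{remark}
If $\log_2n\leq Q-C\ell$, there is only one frame, and the decoder needs only that $\bz\sim\cR_\ell(\bx)$. Suppose the strand moves from the first window to the last in any way that never skips forward, with arbitrary pauses and backward jumps. By Lemmas~\ref{lem:noskip} and~\ref{lem:inv}, the resulting sequence of reads is equivalent to $\cR_\ell(\bx)$, so it is decoded correctly. The same is true for Construction~\ref{con:simple}. The upper bounds of Section~\ref{sec:upper} are proved only for the tandem-duplication model.
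\end{remark}

\section{Evaluating the Limiting Rate}
\label{sec:gamma}

Definition~\ref{def:gamma} approximates $\gamma_q$ only from above. The construction supplies the other direction.

\begin{corollary}
\label{cor:comp}
For $q\geq3$, all $h,w\geq1$ and $B\geq2$, and $\eta$ as in~\eqref{eq:rate},
\[
\gamma(h,w)-\eta\leq\gamma_q\leq\gamma(h,w).
\]
In particular, $\gamma_q$ can be computed to any prescribed accuracy.
\end{corollary}

\begin{IEEEproof}
Take $n=\ell^2$ and $K=\infty$. Since $Q\geq\ell^2/2$, condition~\eqref{eq:below} holds for large $\ell$. By~\eqref{eq:rate}, $\liminf_\ell R^*\geq\gamma(h,w)-\eta$. By~\eqref{eq:up2}, which holds for every choice of its two parameters, $\limsup_\ell R^*\leq\gamma_q$. Finally, $\eta$ is explicit and can be made arbitrarily small, and $A(h,w)$ is computable by part 1 of Lemma~\ref{lem:gr}.
\end{IEEEproof}

For numerical bounds we use self-avoiding walks. Let $s_w$ be the number of $w$-step walks from $0$ that repeat no point. The \emph{connective constant} of our lattice is $\mu_q\eqdef\lim_ws_w^{1/w}$. By submultiplicativity this limit exists, and $s_w\geq\mu_q^w$. A walk that uses only steps $e_b-e_a$ with $a<b$ repeats no point, so $\mu_q\geq\binom q2$.

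\begin{theorem}
\label{th:gamma}
We have $\gamma_2=0$. For $q\geq3$,
\[
\frac12\leq\frac12\log_q\binom q2\leq\frac12\log_q\mu_q\leq\gamma_q\leq\frac16\log_q\left(q^6-2q(q-1)\right)<1.
\]
Moreover, $\gamma_3>0.644$ and $\gamma_4>0.789$.
\end{theorem}

\begin{IEEEproof}
The odd-numbered sweeps of an array depend on disjoint pairs of rows, so they may be prescribed independently. By Lemma~\ref{lem:inv}, distinct self-avoiding walks are inequivalent. Thus $A(h,w)\geq s_w^{\ceil{h/2}}\geq\mu_q^{hw/2}$, which gives the lower bound.

For $q=3$ the lattice is triangular, and $\mu_3>4.1189$ by~\cite{Jensen}. For $q=4$ it is face-centered cubic, and we use the loop-erasure bound of~\cite{HSS}. Give each of the $12$ non-zero steps weight $1/12$. The total weight of the closed walks from $0$ is $G=1.3446\ldots$, by Watson's evaluation~\cite{Watson}. Every walk is a self-avoiding walk with a closed walk attached at each of its points, and the total weight of all walks from $0$ is infinite. Hence $\sum_ws_w12^{-w}G^{w+1}$ diverges, and $\mu_4\geq12/G>8.92$. The two numerical claims follow.

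For the upper bound, split a $3m\times2$ array into $m$ groups of three rows. Suppose a group has top row $(a,a)$, and bottom row $(a,a)$ or $(b,b)$, where $a\neq b$. Changing its middle row from $(a,b)$ to $(b,a)$ only moves zero steps, so the profile is unchanged. This identifies $2q(q-1)$ disjoint pairs among the $q^6$ possible groups. Thus $A(3m-1,2)\leq(q^6-2q(q-1))^m$, and we let $m\to\infty$.

Now let $q=2$, so that walks lie in $\Z$. We use the decomposition of Hammersley and Welsh~\cite{HW}. Split a $w$-step walk at a global minimum, and reverse the first part. Both parts now start at their minimum. Cut each part at its last maximum, cut the remainder at its last minimum, and continue alternately until the remainder is constant. Every segment runs from one end of its range to the other, so by Lemma~\ref{lem:noskip} it is equivalent to a strictly monotone walk. In each part the spans of the segments satisfy $d_1\geq d_2>d_3>\dots>0$ and sum to at most $w$, so there are at most $1+\sqrt{2w}$ of them. The two lists of spans determine the class of a walk from $0$. Hence $A(1,w)\leq(w+1)^{2+2\sqrt{2w}}$, and $\gamma(1,w)\to0$.
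\end{IEEEproof}

We can now state the main result.

\begin{theorem}
\label{th:main}
Fix $q\geq2$, and consider any sequence of parameters along which $\ell\to\infty$, $n/\ell\to\infty$ and $K\to\infty$, where $K=\infty$ is allowed.
\begin{enumerate}
\item If $q\geq3$ and $(Q-\log_2L)/\ell\to\infty$, then $R^*(n,\ell,K)\to\gamma_q$.
\item If $\log_2L-Q\to\infty$, then $R^*(n,\ell,K)\to0$.
\item If $q=2$, then $R^*(n,\ell,K)\to0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:up2}, $\limsup R^*\leq\gamma(h,w)$ for all $h,w$, so $\limsup R^*\leq\gamma_q$. Together with Theorem~\ref{th:lower} this proves the first claim, and together with $\gamma_2=0$ it proves the third. The second follows from~\eqref{eq:up1}.
\end{IEEEproof}

\begin{corollary}
\label{cor:window}
Fix $q\geq3$ and $\varepsilon>0$, and let $\ell^*=((q-1)!\log_2n)^{1/(q-1)}$. As $n\to\infty$, the rate $R^*(n,\ell,\infty)$ tends to $0$ if $\ell\leq(1-\varepsilon)\ell^*$, and to $\gamma_q$ if $(1+\varepsilon)\ell^*\leq\ell=o(n)$.
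\end{corollary}

\begin{IEEEproof}
We have $\ell^{q-1}\leq(q-1)!\,Q\leq(\ell+q)^{q-1}$. In the first case $2^Q=o(n)$, and~\eqref{eq:up1} applies. In the second, $Q-\log_2n=\Omega(Q)=\Omega(\ell^2)$, and Theorem~\ref{th:main} applies.
\end{IEEEproof}

\begin{table}
\caption{The limit of the optimal rate for fixed $q$ as $\ell$, $n/\ell$ and $K$ tend to infinity}
\label{tab:main}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|l|c|l}
\hline\hline
$q$ & Range of $L=\min\set{n,K}$ & Limit & Comment\\
\hline\hline
$2$ & any & $0$ & Theorems~\ref{th:upper} and~\ref{th:gamma}\\
\hline
$\geq3$ & $\log_2L\leq Q-\omega(\ell)$ & $\gamma_q$ & Theorems~\ref{th:upper} and~\ref{th:lower}; $\gamma_3>0.644$, $\gamma_4>0.789$\\
\hline
$\geq3$ & $\log_2L\geq Q+\omega(1)$ & $0$ & Theorem~\ref{th:upper}\\
\hline\hline
\end{tabular}
\end{table}

\begin{remark}
Theorem~12 in the arXiv version of~\cite{YYS} states that for duplications of length $1$ and $\ell\geq2$, the optimal asymptotic rate is $\log_q(q-1)$. This conflicts with our results, since $\gamma_3>0.644>\log_32$. The upper bound in that theorem is incorrect. Its proof replaces a difference $\sz_a-\sz_b$ by $a-b\in\Z_q$, although a non-zero difference reveals both $a$ and $b$. For a direct counter-example, let $q=\ell=2$, and concatenate $m$ sequences from $\set{0010,0011}$, followed by $00$. List the weights of the full windows and merge equal neighbors. The result is unaffected by duplications of length $1$, and in it the two choices appear as $01$ and $0121$, respectively. So all $2^m$ sequences are distinguishable, and the asymptotic rate is at least $1/4$ rather than $0$. None of our proofs uses a theorem of~\cite{YYS}.
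\end{remark}

\section{Conclusion}
\label{sec:conc}

We considered the composition nanopore channel with any number of backtracks whose lengths are not fixed. For long windows and at least three letters, the optimal rate has a single positive limit for all growing values of $\min\set{n,K}$ up to about $2^Q$, provided $n/\ell\to\infty$, and it vanishes beyond that point. The role of the third letter is geometric. Compositions then move in at least two dimensions, which leaves room for corridors and markers, whereas binary compositions move on a line.

Several questions are left open. We have no closed form for $\gamma_q$, and the approximation in Corollary~\ref{cor:comp} converges too slowly for numerical use. The constants in Theorem~\ref{th:lower} are likewise very large, so at the window lengths of present devices only Construction~\ref{con:simple} is usable, and we have not determined the optimal rate for a fixed $\ell$. We also do not know how the rate behaves when $\log_2L$ lies between $Q-O(\ell)$ and $Q+O(1)$. Finally, it would be interesting to know whether the threshold survives when a small fraction of the reads is skipped or misread.

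\end{document}
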